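# An index criterion for coercivity in systems of variational inclusions, with applications to antipodal and optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin's existence theorem for systems of variational inclusions assumes that, outside a compact set, some component has an improving move into a fixed compact convex set $M_i$. We replace the sets $M_i$ by a *test family*: multivalued maps $D_i$ with nonempty convex values and open fibres, subject to a local compactness condition and a compactness condition on their fixed points. We attach an integer index to each test family and prove that the theorem holds with $D_i$ in place of $M_i$ if and only if this index is nonzero. The number of inclusions is arbitrary, and the spaces are arbitrary Hausdorff topological vector spaces. Constant families have index one, and every integer occurs as an index. For systems with compact solution set on a locally compact, $\sigma$-compact domain, we obtain the weakest condition at infinity that guarantees a solution.

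**Keywords** Systems of variational inclusions · Coercivity · Maximal element · Fixed point index · Open fibres · Antipodal condition

## 1 Introduction

Variational inclusions go back to the generalized equations of Robinson [18]. Let $I$ be a nonempty index set, let $Y_i$ be a nonempty convex subset of a real Hausdorff topological vector space (t.v.s.), and let $Y=\prod_{i\in I}Y_i$. Let $T_i:Y\multimap Y_i$, and let $F_i$ and $G_i$ be multivalued maps from $Y$ and $Y\times Y_i$, respectively, into real vector spaces. In 2007, Lin [13] considered the problem

(SVIP) Find $\bar y\in Y$ with $0\in F_i(\bar y)$ and $0\in G_i(\bar y,v)$ whenever $i\in I$ and $v\in T_i(\bar y)$.

His main result [13, Theorem 3.1] gives a solution under convexity and openness hypotheses and the following coercivity condition.

(C) There are a compact $K\subseteq Y$ and nonempty compact convex $M_i\subseteq Y_i$ such that every $y\notin K$ admits $j\in I$ and $v\in M_j\cap T_j(y)$ with $0\notin G_j(y,v)$.

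This condition comes from the maximal element theorem of Deguire, Tan and Yuan [6]; see [2] for its earlier history. Other conditions in use let the compact convex set depend on a prescribed finite set [17], or employ coercing families [3] or condensing maps [14]. All of them work by producing compact convex sets on which the problem can be solved. Other work has extended the form of the problem [15] or weakened the continuity hypotheses [10]. We do not pursue those two directions.

In this paper we ask which multivalued maps $D_i$ can take the place of the sets $M_i$. For the test families $D=(D_i)$ of Definition 2.1 we construct an integer $\operatorname{ind}D$ and prove the following.

1. Lin's theorem holds with $D_i(y)$ in place of $M_i$ if and only if $\operatorname{ind}D\ne0$ (Theorem 3.1). Condition (C) is a case of index one, and a variant also contains the condition of [17] (Theorem 3.2).
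2. If $Y$ is locally compact and $\sigma$-compact, then, among systems with compact solution set, no weaker condition at infinity guarantees a solution (Theorem 3.3).
3. Explicit consequences include a guiding-field condition on finitely many finite-dimensional components and, on symmetric locally compact $\sigma$-compact domains, an antipodal condition (Sect. 4). The moves need not lead back into any compact convex set.

The use of degree in place of coercivity is classical for finite-dimensional variational inequalities [7] and for guiding functions [12]. The removal of fixed points of index zero goes back to Hopf; see also O'Neill [16]. Cauty [5] describes a fixed point theory for compact continuous maps without local convexity, which we do not use. Our contribution is an elementary index for arbitrary systems of maps with open fibres, together with the exact criterion above. Local convexity, admissibility, completeness and paracompactness are not needed for the criterion.

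## 2 Preliminaries

Closures, boundaries and neighbourhoods of subsets of $Y$ are taken in $Y$, which is completely regular. The *fibres* of a multivalued map $\Phi$ are the sets $\Phi^-(v)=\{y:v\in\Phi(y)\}$. If they are open, so are those of $y\mapsto\operatorname{co}\Phi(y)$.

For nonempty $A,B$ put $[A,B]=\{(1-t)a+tb:a\in A,\ b\in B,\ 0\le t\le1\}$. This set is compact if $A$ and $B$ are compact, and equals $\operatorname{co}(A\cup B)$ if they are convex. A *box* is a product $C=\prod C_i$ of nonempty sets $C_i\subseteq Y_i$, and we write $\widehat C=\prod[C_i,C_i]$. A *polytope* is the convex hull of a nonempty finite set. It carries its Euclidean topology.

Let $\Omega$ be relatively open in a polytope $P$, and let $f:\Omega\to P$ be continuous with compact fixed point set. Its fixed point index is the Brouwer degree
$$i_P(f,\Omega)=\deg(\mathrm{id}-f\circ r,\ r^{-1}(\Omega),\ 0),$$
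where $r$ is a Euclidean nearest point retraction of the affine hull of $P$ onto $P$. If $O\subseteq Y$ is open and $f:O\to P\subseteq Y$ is continuous with compact fixed point set, put $i(f,O)=i_P(f,O\cap P)$. By the contraction property of the index, this does not depend on $P$. We use the following standard facts [9].

- *Excision.* $O$ may be replaced by any open subset containing the fixed points. If there are none, the index is zero.
- *Homotopy.* The index is constant along a homotopy $h_t:O\to P$ for which $\{(t,y):h_t(y)=y\}$ is compact.
- *Normalization.* A constant map with value in $O$ has index one.

We also use Hopf's theorem [11, Ch. 5] in the following form. A continuous map from a connected open subset of $\mathbb R^n$ to $\mathbb R^n$, with compact zero set and degree zero, can be changed on a compact set into a continuous map without zeros. For $n=1$ this is elementary.

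**Lemma 2.1** *Let $\Omega$ be a connected relatively open subset of a polytope $P$. Let $f:\Omega\to P$ be continuous, with compact fixed point set and $i_P(f,\Omega)=0$. Then some continuous $g:\Omega\to P$ without fixed points agrees with $f$ outside a compact subset of $\Omega$.*

*Proof* We may assume that $\Omega\neq\emptyset$ and that $P\subseteq\mathbb R^n$, $n\ge1$, has an interior point $p$. Choose a continuous $\psi:\Omega\to[0,1]$ with compact support, equal to $1$ near the fixed points, and put $f_s=(1-s\psi)f+s\psi p$. For small $\varepsilon>0$ and $0\le s\le\varepsilon$, all fixed points of $f_s$ lie in $\{\psi=1\}$. Thus $f_\varepsilon$ has index zero, and its fixed points lie in $\Omega_0=\Omega\cap\operatorname{int}P$. The set $\Omega_0$ is connected, because $\Omega$ is covered by relatively open convex sets, each meeting $\operatorname{int}P$ in a dense convex subset.

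By Hopf's theorem, some continuous $\varphi:\Omega\to\mathbb R^n\setminus\{0\}$ agrees with $\mathrm{id}-f_\varepsilon$ outside a compact $H\subseteq\Omega_0$. Choose a continuous $\tau:\Omega\to(0,1]$, equal to $1$ outside a compact set, and so small on $H$ that $y-\tau(y)\varphi(y)\in P$ there. Outside $H$ this inclusion holds by convexity. Take $g=\mathrm{id}-\tau\varphi$. □

For a family $D=(D_i)$ of maps $D_i:Y\multimap Y_i$, put
$$E_i=\overline{\{y\in Y:y_i\in D_i(y)\}},\qquad Z(D)=\bigcap_{i\in I}E_i .$$
A compact box $C$ *controls $D$ on* a set $X\subseteq Y$ if $D_i(y)\subseteq C_i$ whenever $i\in I$, $y\in X$ and $y_i\notin C_i$. Every larger compact box then does so too. If $C$ controls $D$ on an open set $U$, then
$$y\in U\cap E_i\ \Longrightarrow\ y_i\in C_i, \tag{1}$$
since the open set $\{y\in U:y_i\notin C_i\}$ contains no point with $y_i\in D_i(y)$.

**Definition 2.1** We call $D$ a *test family* if

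- (D1) each $D_i$ has nonempty convex values and open fibres;
- (D2) every point has a neighbourhood on which some compact box controls $D$;
- (D3) $Z(D)$ is compact.

Condition (D2) holds if every point has a neighbourhood $U$ with each $D_i(U)$ contained in a compact subset of $Y_i$. It is automatic if $Y$ is locally compact. The sets $C_i$ need not be convex. By (D2) and regularity, every compact set has an open neighbourhood $U$ such that one compact box controls $D$ on $\overline U$.

A *frame* for a test family $D$ is a triple $(U,C,J)$ in which $U\supseteq Z(D)$ is open, $C$ is a compact box controlling $D$ on $\overline U$, and $J\subseteq I$ is a nonempty finite set with
$$\widehat C\cap\partial U\cap\bigcap_{j\in J}E_j=\emptyset. \tag{2}$$
Given $U$ and $C$, such a $J$ exists by compactness, and it may be enlarged.

An *approximation* for this frame is a continuous map $d$ from an open set $O\supseteq\widehat C\cap\overline U$ into a polytope in $Y$ such that

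- $d_j(y)\in D_j(y)$ for $j\in J$ and $y\in O$;
- $d_i(y)\in C_i$ whenever $i\in I$, $y\in O\cap\overline U$ and $y_i\notin C_i$.

The second requirement is automatic if $d_i$ is a selection of $D_i$ or a constant in $C_i$.

Approximations exist by Browder's selection argument [4]. For $j\in J$, choose finitely many $v_k\in Y_j$ and continuous $\phi_k:Y\to[0,1]$ vanishing outside $D_j^-(v_k)$, with $\sum\phi_k>0$ on $\widehat C\cap\overline U$. Put $d_j=\sum\phi_kv_k/\sum\phi_k$ where the denominator is positive. For $i\notin J$ put $d_i\equiv b_i$, where $b\in C$ is prescribed. We call the result a *standard approximation with base $b$*.

**Lemma 2.2** *For an approximation $d$, the fixed points in $O\cap U$ form a compact subset of $\widehat C\cap\overline U$. The integer*
$$\operatorname{ind}D:=i(d,O\cap U)$$
*depends neither on the approximation nor on the frame.*

*Proof* Let $d,d'$ be approximations for one frame, with domains $O,O'$, and put $h_t=(1-t)d+td'$. Suppose $h_t(y)=y$ with $y\in O\cap O'\cap\overline U$. For each $i$, either $y_i\in C_i$ or both $d_i(y)$ and $d_i'(y)$ lie in $C_i$. Hence $y\in\widehat C$. Also $y_j\in D_j(y)$ for $j\in J$, so $y\in U$ by (2).

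The pairs $(t,y)$ with $h_t(y)=y\in O\cap O'\cap U$ therefore form a closed subset of the compact set $[0,1]\times(\widehat C\cap\overline U)$. The case $d'=d$ gives the first assertion. Excision and homotopy give $i(d,O\cap U)=i(d',O'\cap U)$.

Taking unions of the open sets and coordinatewise unions of the boxes, we see that it remains to compare frames $(U,C,J)$ and $(U',C',J')$ with $U\subseteq U'$ and $C\subseteq C'$. Choose a finite $J''\supseteq J\cup J'$ such that $\bigcap_{j\in J''}E_j$ misses the compact set $\widehat{C'}\cap(\overline{U'}\setminus U)$. A standard approximation for $(U',C',J'')$ with base in $C$ is an approximation for both frames. It has no fixed point in $U'\setminus U$, so excision finishes the proof. □

**Lemma 2.3**

(a) *If $D,D'$ are test families with $D_i(y)\subseteq D_i'(y)$ for all $i,y$, then $\operatorname{ind}D=\operatorname{ind}D'$.*

(b) *If $D$ satisfies* (D1) *and each $D_i(Y)$ lies in a compact subset of $Y_i$, then $D$ is a test family of index one.*

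(c) *If $Y=-Y$ and a test family satisfies $D_i(-y)=-D_i(y)$ for all $i,y$, then its index is odd.*

*Proof* (a) A frame for $D'$ is one for $D$, and a corresponding approximation for $D$ is one for $D'$.

(b) Conditions (D2) and (D3) are clear. Fix $b\in Y$. The family $[D_i(y),\{b_i\}]$ satisfies the same hypotheses. It contains both $D$ and the constant family $\{b_i\}$, whose index is one by normalization. Apply (a).

(c) By convexity $0\in D_i(0)$, so $0\in Z(D)$. Take a frame with $U,C$ symmetric and $0\in C$, and a standard approximation $d$ with base $0$. Then $\frac12(d(y)-d(-y))$ is an odd approximation on $O\cap(-O)$, with values in a symmetric polytope. The nearest point retraction onto that polytope is odd. By Borsuk's theorem [9], an odd map with compact zero set on a symmetric open neighbourhood of $0$ has odd degree. □

## 3 Existence theorems for systems of variational inclusions

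Put $W_i=\{y:0\in F_i(y)\}$ and $A_i(y)=\{v\in Y_i:0\notin G_i(y,v)\}$. The set of *moves* of component $i$ at $y$ is
$$S_i(y)=\begin{cases}\operatorname{co}\,(T_i(y)\cap A_i(y)),&y\in W_i,\\ \operatorname{co}T_i(y),&y\notin W_i.\end{cases}$$
We call the system *regular* if, for every $i\in I$,

- (H1) $W_i$ is closed, $T_i$ has nonempty values, and $T_i$ and $A_i$ have open fibres;
- (H2) $y_i\notin S_i(y)$ for all $y\in Y$.

Then $S_i$ has open fibres, because each set $T_i^-(v)\cap\big(A_i^-(v)\cup(Y\setminus W_i)\big)$ is open. A point $y$ solves (SVIP) exactly when all $S_i(y)$ are empty. In particular, the solution set is closed.

Conversely, let $S_i:Y\multimap Y_i$ be any maps with convex, possibly empty, values and open fibres that satisfy (H2). They are the moves of the regular system
$$T_i\equiv Y_i,\qquad F_i\equiv\{0\},\qquad G_i(y,v)=\begin{cases}\{1\},&v\in S_i(y),\\ \{0\},&v\notin S_i(y).\end{cases} \tag{3}$$

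For a family $D$, consider the condition

(C$_D$) There is a compact $K\subseteq Y$ such that, for every $y\in Y\setminus K$ that is not a solution, $S_j(y)\cap D_j(y)\ne\emptyset$ for some $j\in I$.

Our main result is the following.

**Theorem 3.1** *Let $D$ be a test family on $Y$.*

(a) *If $\operatorname{ind}D\neq0$, then every regular system satisfying* (C$_D$) *has a solution.*

(b) *If $\operatorname{ind}D=0$, then some regular system of the form* (3) *satisfies* (C$_D$) *and has no solution.*

*Proof of* (a) Suppose that a regular system satisfies (C$_D$) and has no solution. We show that $\operatorname{ind}D=0$.

*Step 1: removing $K$.* Finitely many fibres $S_j^-(v)$ cover $K$. Hence there are polytopes $Q_i\subseteq Y_i$ such that each $y\in K$ has $S_j(y)\cap Q_j\neq\emptyset$ for some $j$. Choose open sets with $K\subseteq V\subseteq\overline V\subseteq U$ and a compact box $C$ controlling $D$ on $U$. Put
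$$D_i'(y)=[D_i(y),Q_i]\quad(y\in V),\qquad D_i'(y)=D_i(y)\quad(y\notin V).$$
This family satisfies (D1). It is controlled on $U$ by $C'=\prod[C_i,Q_i]$, and it agrees with $D$ on the open set $Y\setminus\overline V$. So (D2) holds, and (1) gives $Z(D')\subseteq Z(D)\cup C'$.

Thus $D'$ is a test family, and $\operatorname{ind}D'=\operatorname{ind}D$ by Lemma 2.3(a). Replacing $D$ by $D'$, we may assume that *every* $y\in Y$ has $S_j(y)\cap D_j(y)\neq\emptyset$ for some $j$.

*Step 2: an approximation without fixed points.* Take a frame $(U,C,J)$ and put $X=\widehat C\cap\overline U$. By compactness and complete regularity, there are finitely many pairs $(j_k,v_k)$ and continuous $\phi_k:Y\to[0,1]$ such that $\phi_k$ vanishes outside $S_{j_k}^-(v_k)\cap D_{j_k}^-(v_k)$ and $\max_k\phi_k=1$ on $X$.

Enlarge $J$ to contain all $j_k$, and take a standard approximation $d$. We use $d$ for the inactive components, in the spirit of Gale and Mas-Colell [8]. Put $\mu_j=\max\{\phi_k:j_k=j\}$, with $\max\emptyset=0$, and
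$$d'_j=\frac{(1-\mu_j)d_j+\sum_{j_k=j}\phi_kv_k}{(1-\mu_j)+\sum_{j_k=j}\phi_k}\quad(j\in J),\qquad d_i'=d_i\quad(i\notin J).$$
The denominators are at least $1$, and $d'$ is again an approximation. At each $y\in X$ some $\mu_j(y)$ equals $1$. Then $d_j'(y)\in S_j(y)$, so $d'(y)\neq y$ by (H2). By Lemma 2.2, $d'$ has no fixed point in $O\cap U$, and $\operatorname{ind}D=0$. □

*Proof of* (b)

*Step 1: removing the fixed points on a polytope.* Fix $b\in Y$. Choose an open neighbourhood $U_0$ of the compact set $[Z(D)\cup\{b\},\{b\}]$ and a compact box $C$ controlling $D$ on $\overline{U_0}$. Replace $C_i$ by $[C_i,\{b_i\}]$, so that $C$ and $\widehat C$ are star-shaped about $b$.

Let $U$ be the set of those $y$ for which the segment from $b$ to $y$ lies in $U_0$. This set is open, is star-shaped about $b$, and contains $Z(D)$. Complete $U,C$ to a frame $(U,C,J)$, and take a standard approximation $d:O\to P$ with base $b$. We may assume that $P=\prod P_i$, where $P_i$ is a polytope containing $b_i$ and $P_i=\{b_i\}$ for $i\notin J$.

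The fixed points of $d$ in $O\cap U$ lie in the star-shaped set $\widehat C\cap U\cap P\subseteq O$. They therefore lie in one component of $O\cap U\cap P$, on which $d$ has index zero. Apply Lemma 2.1 there and keep $d$ on the other components. We obtain a continuous map
$$g:O\cap U\cap P\to P$$
without fixed points, equal to $d$ outside a compact set $H\subseteq O\cap U\cap P$.

*Step 2: auxiliary choices.* The compact set $N=\widehat C\cap\overline U\cap\bigcap_{j\in J}E_j$ lies in $O\cap U$ by (2), and contains $Z(D)$ by (1). Choose open sets with
$$N\cup H\subseteq V'\subseteq\overline{V'}\subseteq V\subseteq\overline V\subseteq O\cap U .$$

For each $i$ there is a continuous retraction $\rho_i:Y_i\to P_i$. Indeed, the affine coordinates of the compact set $P_i$ extend continuously to the completely regular space $Y_i$, and we compose with a nearest point retraction. Put $\rho=\prod\rho_i$. Fix norms $|\cdot|$ on the spans of the $P_j$, $j\in J$, and let $\|\cdot\|$ be their maximum.

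Choose $\delta>0$ with $\|g(z)-z\|\ge3\delta$ on the compact set $\Theta=P\cap\overline{V'}$. For $z\in\Theta$, choose $j=j(z)\in J$ with $|g_j(z)-z_j|\ge3\delta$. Choose also an open neighbourhood $V_z\subseteq U$ of $z$ such that
$$\rho(y)\in O\cap U,\qquad\|\rho(y)-z\|<\delta,\qquad\|g(\rho(y))-g(z)\|<\delta\qquad(y\in V_z). \tag{4}$$
If $z\in H$, we further require $V_z\subseteq V'$. If $z\notin H$, then $g_j(z)=d_j(z)\in D_j(z)$, and we require $V_z\subseteq D_j^-(g_j(z))$.

Finally, put $C_i'=[C_i,C_i]\cup[C_i,P_i]$ and $C'=\prod C_i'$. This box is compact, and $C_i'=[C_i,C_i]$ for $i\notin J$.

*Step 3: the moves.* Let $S_i(y)$ be the convex hull of the points supplied by the following rules.

- (m1) All of $D_i(y)$, if $y\notin E_i\cup\overline{V'}$ and $i\in J$, or if $y\notin E_i\cup\overline V$ and $i\notin J$.
- (m2) All of $D_i(y)$, if $y\in U$ and $y_i\notin C_i'$.
- (m3) If $y\in V$ and $y_i\notin P_i$: the set $D_i(y)\cap P_i$ when $i\in J$, and the point $b_i$ when $i\notin J$.
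- (m4) The points $g_i(z)$ with $z\in\Theta$, $j(z)=i$ and $y\in V_z$.

Each rule defines a map with open fibres, so $S_i$ has open fibres.

*Step 4: verification of* (H2). If (m2) applies, then $D_i(y)\subseteq C_i$. Hence $S_i(y)\subseteq[D_i(y),P_i]\subseteq C_i'$, and this set does not contain $y_i$.

If (m1) applies, all supplied points belong to $D_i(y)$. For (m4) this holds because $y\notin V'$ forces $z\notin H$. Since $y\notin E_i$, we get $y_i\notin S_i(y)$.

Otherwise $S_i(y)\subseteq P_i$, and we may assume that $y_i\in P_i$ and $S_i(y)\neq\emptyset$. Then only (m4) applies, and $\rho_i(y_i)=y_i$. By (4), $S_i(y)$ lies in the open ball of radius $\delta$ about $g_i(\rho(y))$, whereas $|g_i(\rho(y))-y_i|>3\delta-2\delta=\delta$. This proves (H2).

*Step 5: every point has a move.* If $y\notin\overline V$, then $y\notin Z(D)$, and (m1) applies for some $i$. If $y\in\overline V\setminus C'$, then (m2) applies for some $i$. In particular, (C$_D$) holds with $K=C'$.

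Let $y\in(\overline V\cap C')\setminus\overline{V'}$. If $y\in E_j$ for all $j\in J$, then (1) and the form of $C_i'$ for $i\notin J$ give $y\in\widehat C$. Hence $y\in N\subseteq V'$, which is impossible. So (m1) applies for some $j\in J$.

Finally, let $y\in\overline{V'}$. If $y\notin P$, then (m3) supplies a point, since $d_j(y)\in D_j(y)\cap P_j$ for $j\in J$. If $y\in P$, then (m4) applies with $z=y$.

The system (3) with these moves is regular, satisfies (C$_D$), and has no solution. □

**Remark 3.1** Theorem 3.1(a) contains [13, Theorem 3.1]. As used in the proof given there, hypotheses (1)–(4) of that theorem yield (H1) and (H2). Its hypothesis (5) is (C), which implies (C$_D$) for $D_i\equiv M_i$. This family has index one by Lemma 2.3(b). When the $Y_i$ are closed, the systems (3) satisfy hypotheses (1)–(4) of [13], with the auxiliary map there taken to be $G_i$. Thus part (b) applies within Lin's original setting.

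The test family may also be defined on a smaller box depending on a finite set.

**Theorem 3.2** *A regular system has a solution if there is a compact $K\subseteq Y$ with the following property. Every finite subset of $Y$ lies in a closed convex box $L\subseteq Y$ carrying a test family $D$ of nonzero index such that each non-solution $y\in L\setminus K$ has $S_j(y)\cap D_j(y)\neq\emptyset$ for some $j$.*

*Proof* Suppose there is no solution, and cover $K$ by finitely many fibres $S_{j_k}^-(v_k)$. Choose $L$ with $v_k\in L_{j_k}$ for all $k$. By (3), the sets $S_i(y)\cap L_i$ are the moves of a regular system on $L$. It has no solution, and it satisfies (C$_D$) with the compact set $K\cap L$. This contradicts Theorem 3.1(a). □

With $L$ compact and $D_i\equiv L_i$, this gives the version for systems of the condition in [17].

**Lemma 3.1** *Let $Y$ be locally compact and $\sigma$-compact, and let $R_i$ be the moves of a regular system with compact solution set. Then there is a test family $D$ such that each $D_i(y)$ equals $R_i(y)$ or $Y_i$. If $Y=-Y$ and $R_i(-y)=-R_i(y)$ for all $i,y$, then $D$ can be chosen with the same symmetry.*

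*Proof* Let $B$ be a relatively compact open neighbourhood of the solution set. Together with the open sets $\{y:R_i(y)\neq\emptyset\}$, it covers the paracompact space $Y$. Shrinking this cover gives open sets $O_i$ that cover $Y\setminus B$ and satisfy $R_i(y)\neq\emptyset$ on $\overline{O_i}$. In the symmetric case, replace $O_i$ by $O_i\cup(-O_i)$.

Put $D_i(y)=R_i(y)$ on $\overline{O_i}$ and $D_i(y)=Y_i$ elsewhere. The fibres $R_i^-(v)\cup(Y\setminus\overline{O_i})$ are open, and (D2) is automatic. Since $E_i\cap O_i=\emptyset$, we have $Z(D)\subseteq B$, which gives (D3). □

**Theorem 3.3** *Let $Y$ be locally compact and $\sigma$-compact. For a regular system with compact, possibly empty, solution set, the following are equivalent.*

(a) *Condition* (C$_D$) *holds for some test family $D$ of nonzero index.*

(b) *Every regular system having the same moves outside some compact set has a solution.*

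*Proof* Changing the moves on a compact set preserves (C$_D$). So (a) implies (b) by Theorem 3.1(a).

Assume (b), and apply Lemma 3.1 with $R_i=S_i$. Since $S_i(y)\subseteq D_i(y)$, condition (C$_D$) holds. Suppose that $\operatorname{ind}D=0$. Carry out the proof of Theorem 3.1(b) with $U_0$ relatively compact, and call the resulting moves $S_i^0$.

Outside $U$ only (m1) can apply. When it does, $y_i\notin D_i(y)$, so $D_i(y)=S_i(y)$. Hence $S_i^0(y)\subseteq S_i(y)$ outside $U$. Put $S_i'=S_i^0$ on $\overline U$ and $S_i'=S_i$ elsewhere. The fibres $(S_i^0)^-(v)\cup(S_i^-(v)\setminus\overline U)$ are open, so these are the moves of a regular system. Since $S_i'\supseteq S_i^0$, that system has no solution, contrary to (b). □

Condition (D2) cannot simply be omitted from Theorem 3.1(a), even when $D$ contains a constant family of index one.

**Example 3.1** Let $I$ be a singleton. Let $Y$ be the cone of finitely supported nonnegative sequences $(y(n))_{n\ge0}$, with the $\ell_1$ norm and unit vectors $e_n$. The map
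$$D(y)=\{0\}\cup\{v\in Y:2\|v\|<\|y\|\}$$
satisfies (D1) and (D3). Let $S(y)$ be the convex hull of the points $se_n$ with $n\ge1$, $0<2s<\|y\|$ and $y(n)<2^{-n-1}s$, together with $e_0$ if $\|y\|<\frac12$. Then $S$ has open fibres and nonempty values, and $S(y)\cap D(y)\neq\emptyset$ for $y\neq0$.

Suppose that $y$ is a convex combination of the listed points. For each $n\ge1$, the total weight of the points $se_n$ is less than $2^{-n-1}$, as one sees from the smallest $s$ used. So $e_0$ has weight greater than $\frac12$. This gives both $\|y\|<\frac12$ and $\|y\|>\frac12$. Thus (H2) holds, and (3) is a regular system that satisfies (C$_D$) and has no solution.

## 4 Applications to guiding fields and antipodal conditions

We first combine condition (C) with a guiding field in the sense of [12]. Let $I_0\subseteq I$ be finite and nonempty, with $Y_j=\mathbb R^{n_j}$ for $j\in I_0$, and write $x=(y_j)_{j\in I_0}\in\mathbb R^n$. The other sets $Y_i$ remain arbitrary.

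**Theorem 4.1** *Let $\varphi=(\varphi_j)_{j\in I_0}:\mathbb R^n\to\mathbb R^n$ be continuous, with $\varphi(x)\neq0$ for $|x|\ge r>0$ and $\deg(\varphi,\{|x|<r\},0)\neq0$. Let $M_i\subseteq Y_i$, $i\notin I_0$, be nonempty, compact and convex. A regular system has a solution if, at every non-solution $y$ outside some compact set, one of the following holds:*

1. *$S_i(y)\cap M_i\neq\emptyset$ for some $i\notin I_0$;*
2. *$\langle\varphi_j(x),v-y_j\rangle<0$ for some $j\in I_0$ and $v\in S_j(y)$.*

*Proof* Put $D_i\equiv M_i$ for $i\notin I_0$. For $j\in I_0$, consider the closed set
$$X_j=\{y:|x|\ge r,\ 2|\varphi_j(x)|\ge\max_k|\varphi_k(x)|\}.$$
Put $D_j(y)=\{v:\langle\varphi_j(x),v-y_j\rangle<0\}$ on $X_j$ and $D_j(y)=Y_j$ elsewhere. Then (D1) and (C$_D$) hold.

On $\{|x|\le R\}$, the family is controlled by the box formed by the closed balls of radius $R$ and the sets $M_i$. The interiors of the $X_j$ cover $\{|x|>r\}$, so
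$$Z(D)\subseteq\{x:|x|\le r\}\times\prod_{i\notin I_0}M_i.$$
Hence $D$ is a test family.

Use the frame with $U=\{|x|<r+1\}$, the above box for $R=r+1$, and $J=I_0$. On $\{|x|<r+2\}$, the maps $d_j(y)=y_j-\varphi_j(x)$ and constants $d_i\in M_i$ form an approximation. Therefore $\operatorname{ind}D=\deg(\varphi,\{|x|<r\},0)$, and Theorem 3.1(a) applies. □

**Remark 4.1** The index computation is valid for any value of the degree, so every integer occurs as an index. One may take $\varphi=\nabla\Phi$, where $\Phi$ is $C^1$, tends to $+\infty$ at infinity, and has a bounded critical set. The degree is then one [1, 12], although the sublevel sets of $\Phi$ need not be convex.

**Example 4.1** Let $I$ be a singleton and $Y=\mathbb C=\mathbb R^2$. Let $h$ be continuous with $h(y)=y^2+o(|y|^2)$ at infinity. Take
$$T\equiv Y,\qquad F\equiv\{0\},\qquad G(y,v)=\langle h(y),v-y\rangle-\mathbb R_+.$$
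Theorem 4.1 applies with $\varphi=h$, whose degree is two.

Now let $L$ be compact and convex, with all zeros of $h$ in its interior. Suppose that $S(y)\cap L\neq\emptyset$ for all $y\in\partial L$. If $\Pi$ is the projection onto $L$, then $\psi(y)=y-\Pi(y-h(y))$ has no zero on $\partial L$ and has degree one. But $\langle h,\psi\rangle\ge|\psi|^2>0$ on $\partial L$, so $h$ also has degree one, a contradiction. Thus neither (C) nor the finite-set condition of [17] holds.

**Theorem 4.2** *Let $Y=-Y$ be locally compact and $\sigma$-compact. A regular system has a solution if, for every $y$ outside some compact set, there are $j\in I$ and $v\in S_j(y)$ with $-v\in S_j(-y)$.*

*Proof* The sets $R_i(y)=S_i(y)\cap(-S_i(-y))$ are the moves of a regular system with compact solution set, and $R_i(-y)=-R_i(y)$. Lemma 3.1 gives a test family $D$ with the same symmetry and $R_i(y)\subseteq D_i(y)$. Its index is odd by Lemma 2.3(c), and the original system satisfies (C$_D$). Apply Theorem 3.1(a). □

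## 5 Mathematical programs with variational inclusion constraints

As in [13], existence results for (SVIP) lead to existence results for optimization over its solution set.

**Theorem 5.1** *Consider a regular system, a test family $D$ of nonzero index, and a compact $K\subseteq Y$. Suppose that every $y\in Y\setminus K$ has $S_j(y)\cap D_j(y)\neq\emptyset$ for some $j$. Then every lower semicontinuous $f:Y\to\mathbb R$ attains its minimum subject to*
$$0\in F_i(y),\qquad 0\in G_i(y,v)\qquad(i\in I,\ v\in T_i(y)).$$

*Proof* The feasible set is nonempty by Theorem 3.1(a). It is closed and contained in $K$, hence compact. □
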